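\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\K}{\mathsf{K}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Aw}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\thy}{\mathrm{th}}
\newcommand{\port}{\mathit{port}}
\newcommand{\near}{\mathit{near}}
\newcommand{\dist}{\mathit{dist}}

\begin{document}
\title{Kripke Lattices: The Existence of an Objective Perspective Is Undecidable for Two Agents and Infinitely Many Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A Kripke lattice model of awareness contains a subjective perspective for every set of atoms, and an objective perspective at its top. Belardinelli and Rendsvig, who introduced these models, suggest removing their redundancy by keeping only part of the lattice and merging equivalent worlds. We ask which collections of perspectives arise in this way, when the top need not be kept. For two agents with partitional knowledge and countably infinitely many atoms, we show that the question is undecidable. It is $\Pi^0_1$-complete when all pairs of atoms are assigned copies of one finite model. We also construct a finite model whose copies admit objective perspectives, but only ones in which every world has an undecidable theory. For finitely many atoms and finite perspectives, the question is EXPTIME-complete.
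\end{abstract}

\section{Introduction}

Models of awareness describe agents who reason with different vocabularies. In the syntactic tradition of Fagin and Halpern \cite{FH}, an outside modeler writes down one Kripke model and records what each agent is aware of. In the semantic tradition of Heifetz, Meier and Schipper (HMS) \cite{HMS}, each vocabulary has its own state-space, showing the situation as it appears to someone limited to that vocabulary. Halpern and R\^ego \cite{HR} compare the two.

Belardinelli and Rendsvig \cite{BR} combine them in \emph{Kripke lattice models}. A Kripke model for all atoms serves as the objective perspective, and its restrictions to smaller sets of atoms serve as subjective perspectives. The construction is wasteful, as there is a copy of every world for every set of atoms. Its authors therefore propose to look for a more general model class, in which only a sub-order of the lattice is kept and each restriction is contracted \cite[Sect.~11]{BR}.

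Such a model may be small even when its lattice is huge, provided the large vocabularies are dropped. However, the known transformations need the top. The one from HMS models to Kripke lattices takes the maximal state-space as its set of worlds \cite{BR}. Belardinelli and Schipper \cite{BS} derive a lattice of subjective views from a given model for all atoms, and Kubono \cite{Kubono} likewise starts from one given model. To extend the correspondence with Kripke lattices to arbitrary sub-orders, one needs to know when a missing top can be restored.

In this paper, we show that no effective condition settles this. Say that a family of perspectives \emph{has an objective perspective} if its members are the contracted restrictions of one Kripke lattice model. All lower bounds concern two agents, equivalence relations, and families that assign the same finite model to every pair of atoms, up to renaming.

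First, for infinitely many atoms, the existence of an objective perspective for such a family is $\Pi^0_1$-complete (Theorem~\ref{thm:pi}). If none exists, then finitely many atoms witness this, but their number has no computable bound in the size of the model.

Second, again for infinitely many atoms, there is such a family that has objective perspectives, but none with a world whose theory is decidable (Theorem~\ref{thm:nonrec}). So it does not help to assume that the top exists and ask only for its construction.

Third, for finite families of finite models, existence is EXPTIME-complete (Theorem~\ref{thm:exp}). Hence no test running in polynomial time, and in particular no finite list of first-order conditions like the HMS properties, characterizes the families that come from Kripke lattices. Moreover, one fixed model can force every objective perspective for $n$ atoms to have $2^{n-4}$ worlds or more (Proposition~\ref{prop:size}).

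We know of no earlier bounds for this problem. Its closest relatives are marginal problems, which ask whether local data are projections of global data \cite{Vorobev,AB}. For finite relations, this is NP-complete \cite{HLY}, and the counterpart of our infinite problem is easy. By the pigeonhole principle, a symmetric relation $P$ on a finite set is the projection, to every pair of coordinates, of some set of infinite sequences iff for each $(c,d)\in P$ there is an $e$ with $(c,e),(d,e),(e,e)\in P$. It is interactive knowledge that makes our problem hard.

We use standard encodings of machines by tiles, as in tiling games \cite{Chlebus} and in Hanf's non-recursive tilings \cite{Hanf}, on which the second result is patterned. Tilings also show two-variable first-order modal logics undecidable \cite{KKZ}. A formula, however, may permit a situation without demanding it, while a perspective demands everything it permits. Every local configuration and move must occur in the objective perspective, including those that belong to no computation. A similar obstacle arises for quantum marginals, where Broadbent and Grilo \cite{BG} overcome it with locally simulatable codes. Our solution, in Section~\ref{sec:boards}, is the main new step.

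Section~\ref{sec:models} defines perspectives and Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:games} presents the games we reduce from, and Section~\ref{sec:moving} transforms them into perspectives. Section~\ref{sec:results} derives the theorems and Section~\ref{sec:conclusion} concludes.

Unless stated otherwise, there are two agents, $Ag=\{a,b\}$. The letter $N$ denotes a countable set of at least two atoms.

\section{Kripke Lattice Models and Their Perspectives}\label{sec:models}

We use the language $\Lang$ of explicit knowledge,
\[
\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_c\varphi\qquad(c\in Ag).
\]
Write $At(\varphi)$ for the set of atoms in $\varphi$, and $L_c$ for $\neg K_c\neg$.

\begin{definition}
A \textbf{model} for a set of atoms $Z$ is a tuple $\K=(W,R,V,\Aw)$, where $W\neq\emptyset$, each $R_c$ is an equivalence relation on $W$, whose classes are called \textbf{$c$-cells}, $V:Z\to\mathcal P(W)$ is a valuation, and each $\Aw_c:W\to\mathcal P(Z)$ is constant on $c$-cells. Satisfaction is standard for atoms and Boolean connectives, and
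\[
\K,w\Vdash K_c\varphi\quad\text{iff}\quad At(\varphi)\subseteq\Aw_c(w)\text{ and }\K,v\Vdash\varphi\text{ whenever }wR_cv.
\]
The \textbf{Kripke lattice} of $\K$ has, for each $X\subseteq Z$, a copy of $(W,R)$ with worlds $w_X$ and with $V$ restricted to $X$. Its awareness maps are $\pi_c(w_X)=w_{X\cap\Aw_c(w)}$.
\end{definition}

\begin{remark}
These are exactly the Kripke lattice models with equivalence relations of \cite{BR}. The properties Downwards and No Surprises give $\pi_c$ the stated form, and Introspective Idempotence then says that $\Aw_c$ is constant on cells. For $At(\varphi)\subseteq X$, the world $w_X$ satisfies $\varphi$ in the semantics of \cite{BR} iff $\K,w\Vdash\varphi$ \cite[Sect.~8]{BR}. We therefore identify a model with its lattice.
\end{remark}

We contract a restriction as far as the language allows, by replacing each world with its theory.

\begin{definition}
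For a model $\K$ and a set $X$ of its atoms, let $\thy_X(w)=\{\varphi: At(\varphi)\subseteq X\text{ and }\K,w\Vdash\varphi\}$. The \textbf{perspective} of $\K$ at $X$ is $P_X(\K)=\{\thy_X(w):w\in W\}$.

A \textbf{family} $(\M_X)_{X\in\X}$ assigns a finite model $\M_X$ for $X$ to each member of a non-empty collection $\X$ of finite sets of atoms. It is \textbf{coherent} if $P_{X\cap Y}(\M_X)=P_{X\cap Y}(\M_Y)$ for all $X,Y\in\X$. An \textbf{objective perspective} for it is a model $\K$ for $\bigcup\X$, of any cardinality, with $P_X(\K)=P_X(\M_X)$ for all $X\in\X$.
\end{definition}

Coherence is necessary for an objective perspective to exist. With unawareness, it is insufficient even for two perspectives and one agent.

\begin{example}
Let $X=\{p,r,s\}$ and $Y=\{q,r,s\}$, and let the agent be aware of all atoms but $s$. The worlds of $\M_X$ are the four assignments satisfying $p\leftrightarrow(r\leftrightarrow s)$, with cells given by the value of $p$. Those of $\M_Y$ are the four satisfying $q\leftrightarrow s$, with cells given by the value of $q$. In both models, all assignments to $r,s$ occur and the agent never knows whether $r$. So the family is coherent. In an objective perspective, $p$ and $q$ would be constant on each cell, hence so would $s$ and $r$. The agent would then know whether $r$, a contradiction.
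\end{example}

Our lower bounds use only the following families.

\begin{definition}
A finite model $\M$ for $\{p,q\}$ is \textbf{symmetric} if exchanging $p$ and $q$ yields an isomorphic model. The \textbf{uniform family} $\M^N$ then assigns to each two-element set $\{r,s\}\subseteq N$ the copy of $\M$ with $p,q$ renamed to $r,s$.
\end{definition}

By symmetry, uniform families are coherent. Whether $\M^N$ has an objective perspective depends only on $\M$ and $|N|$.

\section{From Perspectives to Kripke Lattice Models}\label{sec:upper}

If an objective perspective exists, then one can be built from tuples of theories, by the familiar method of type elimination.

Fix a family $(\M_X)_{X\in\X}$. For $\theta\in P_X(\M_X)$ and $c\in Ag$, put
\begin{align*}
Y_c(\theta)&=\{p\in X:K_c(p\vee\neg p)\in\theta\},\\
\Pi_c(\theta)&=\{\eta\in P_{Y_c(\theta)}(\M_X):\varphi\in\eta\text{ whenever }K_c\varphi\in\theta\}.
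\end{align*}
Suppose that $P_X(\K)=P_X(\M_X)$ and $\theta=\thy_X(w)$ for a world $w$ of $\K$. Then $Y:=Y_c(\theta)$ equals $X\cap\Aw_c(w)$, and
\begin{equation}\label{eq:cell}
\Pi_c(\theta)=\{\thy_Y(v):wR_cv\}.
\end{equation}
The inclusion $\supseteq$ is immediate. For $\subseteq$, the set $P_Y(\K)=P_Y(\M_X)$ is finite, so each $\eta$ in it contains a formula $\chi$ that no other member contains. If $\eta$ is not the theory of any $v$ with $wR_cv$, then $K_c\neg\chi\in\theta$, so $\eta\notin\Pi_c(\theta)$.

\begin{definition}
A \textbf{profile} is a tuple $t\in\prod_{X\in\X}P_X(\M_X)$ such that $t_X$ and $t_{X'}$ agree on $p$ and on each $K_c(p\vee\neg p)$ whenever $p\in X\cap X'$. Write $t\approx_ct'$ if, for every $X$, the theories $t_X$ and $t'_X$ contain the same formulas of the form $K_c\varphi$.

A set $T$ of profiles is \textbf{saturated} if for all $t\in T$, $c\in Ag$, $X\in\X$ and $\eta\in\Pi_c(t_X)$, there is a $t'\in T$ with $t'\approx_ct$ and $\eta\subseteq t'_X$.
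\end{definition}

\begin{lemma}\label{lem:profiles}
A family has an objective perspective iff some saturated set $T$ projects onto every $P_X(\M_X)$. In that case, it has one whose set of worlds is $T$.
\end{lemma}

\begin{proof}
$(\Rightarrow)$ Let $T$ consist of the tuples $(\thy_X(w))_{X\in\X}$, for $w$ a world of the objective perspective. Worlds in one $c$-cell satisfy the same formulas $K_c\varphi$, so $T$ is saturated by (\ref{eq:cell}).

$(\Leftarrow)$ Give $T$ the relations $\approx_c$. For $p\in X$, make $p$ true at $t$ iff $p\in t_X$, and put $p\in\Aw_c(t)$ iff $p\in Y_c(t_X)$. This is independent of $X$ and defines a model. We show by induction on $\varphi$ with $At(\varphi)\subseteq X$ that $t\Vdash\varphi$ iff $\varphi\in t_X$. Only $\varphi=K_c\psi$ needs an argument. If $At(\psi)\not\subseteq Y_c(t_X)$, both sides fail, so assume the inclusion. If $K_c\psi\in t_X$ and $t'\approx_ct$, then $K_c\psi\in t'_X$, so $\psi\in t'_X$ by reflexivity in $\M_X$. Hence $t\Vdash K_c\psi$. If $K_c\psi\notin t_X$, then by (\ref{eq:cell}) for $\M_X$, some $\eta\in\Pi_c(t_X)$ contains $\neg\psi$. Saturation gives $t'\approx_ct$ with $\neg\psi\in t'_X$, so $t\not\Vdash K_c\psi$.\qed
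\end{proof}

\begin{proposition}\label{prop:upper}
Whether a finite family has an objective perspective is decidable in exponential time.
\end{proposition}

\begin{proof}
Two worlds of a finite model have the same theory over $Y$ iff they are $Y$-awareness bisimilar \cite[Thm.~14]{DFVW}. These relations, for $Y\subseteq X$, form the largest system in which $Y$-related worlds $w,w'$ agree on truth and awareness of the atoms in $Y$, and every member of either one's $c$-cell is $(Y\cap\Aw_c(w))$-related to a member of the other's. They can be computed by refinement, in time polynomial in $2^{|X|}$ and the size of $\M_X$. By (\ref{eq:cell}), this gives $Y_c$ and $\Pi_c$. It also gives $\approx_c$, as two theories contain the same formulas $K_c\varphi$ iff they agree on $Y_c$ and $\Pi_c$.

There are at most exponentially many profiles. Repeatedly deleting those that violate saturation leaves the largest saturated set, to which we apply Lemma~\ref{lem:profiles}.\qed
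\end{proof}

\begin{proposition}\label{prop:compact}
Let $N=\{r_1,r_2,\dots\}$ be infinite. Then $\M^N$ has an objective perspective iff $\M^{\{r_1,\dots,r_n\}}$ has one for every $n\geq2$.
\end{proposition}

\begin{proof}
From left to right, restrict the valuation and the awareness sets. Conversely, let $\K_n$ be an objective perspective for the first $n$ atoms. View it as a first-order structure with unary predicates for truth and awareness of each $r_i$, empty for $i>n$. Every $\Lang$ formula has a first-order translation. Let $\K$ be an ultraproduct of the $\K_n$ by a non-principal ultrafilter. By \L o\'s's theorem, it is a model for $N$.

Fix a pair $X\subseteq N$. For all large $n$, $P_X(\K_n)$ is the same finite set $P$. So for any sequence of worlds $(w_n)$, the theory $\thy_X(w_n)$ equals one member of $P$ on a set in the ultrafilter, and this member is the theory of $(w_n)$ in $\K$. Every member of $P$ is obtained from some sequence. Thus $P_X(\K)=P$.\qed
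\end{proof}

\begin{remark}\label{rem:optimal}
Undecidability for uniform families needs both two atoms per perspective and two agents. If the sets in $\X$ are singletons, the set of all profiles is saturated, since by (\ref{eq:cell}) it suffices to change one coordinate. So an objective perspective always exists. With one agent, a theory over $\{p,q\}$ is determined by the assignment at the world, the awareness set, and the set of assignments in the cell. There are then only finitely many perspectives, and a finite table decides the problem for infinite $N$.
\end{remark}

\section{Row Games}\label{sec:games}

We reduce from tiling games in which the rows may grow.

\begin{definition}
A \textbf{row game} is a tuple $\G=(\Gamma,H,U_1,U_2,\beta,\omega)$, where $\Gamma$ is a finite alphabet, $\beta,\omega\in\Gamma$ and $H,U_1,U_2\subseteq\Gamma^2$. We require that $\beta\omega\in H$ and that no pair in $H$ begins with $\omega$.

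A \textbf{row} is a non-empty word whose consecutive letters form pairs in $H$. It is \textbf{short} if it has at most two letters. For $\sigma\in\{1,2\}$, a \textbf{$\sigma$-successor} of a row $u$ is a row $u'$ of equal length with $(u_i,u'_i)\in U_\sigma$ for all $i$.

In each round, \textbf{Challenger} makes one of two moves. He may name $\sigma$, and \textbf{Tiler} must replace the row by a $\sigma$-successor. If the row has the form $u\omega$, with $u$ possibly empty, he may instead \textbf{grow} it to $u\beta\omega$. Tiler loses if she has no successor, or if the grown word is not a row. A row is \textbf{safe} if she can avoid losing from it forever. The game is \textbf{safe} if all short rows are.
\end{definition}

\begin{lemma}\label{lem:factors}
(i) Every non-empty factor of a safe row is safe. (ii) If $\beta\omega$ is safe, then deleting any unsafe letters from the game, and any unsafe pairs from $H$, gives a row game with the same safe rows.
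\end{lemma}

\begin{proof}
(i) Tiler plays on the factor as she would on the whole row. As $\omega$ can only occur last, a factor that can be grown is a suffix, and it remains one after both are grown. (ii) A winning strategy visits only safe rows, which by (i) use nothing deleted. Deletion gives Tiler no new options.\qed
\end{proof}

\subsection{From Machines to Row Games}

A \emph{machine} $\T$ is a Turing machine with tape cells $0,1,\dots$ and two nondeterministic transition tables $\Delta_1,\Delta_2$. It starts on cell $0$, which holds a symbol $\vdash$, with all other cells blank. The symbol $\vdash$ is never overwritten or written elsewhere. Every transition moves the head one cell, and moves it right from $\vdash$. Both tables offer a transition in the initial configuration.

In each step, Challenger names $\sigma$ and Tiler chooses an applicable transition from $\Delta_\sigma$. The machine \emph{survives} if she has a strategy for continuing forever.

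\begin{definition}\label{def:tiles}
A \textbf{tile} of $\T$ is a triple $(e,m,e')$. Its \textbf{content} $m$ is a tape symbol $d$ or a pair $(h,d)$ with $h$ a state. Each \textbf{border} $e,e'$ is either $-$ or a signal $(h,\mathrm L)$ or $(h,\mathrm R)$. Let $\alpha=(-,(h_0,\vdash),-)$, with $h_0$ the initial state.

The letters of the \textbf{closed game} of $\T$ are the tiles and three new letters $\beta,\omega,\omega'$. The content of $\beta$ is the blank symbol. The relation $H$ consists of
\begin{itemize}
\item the pairs of tiles that agree on their shared border;
\item $\alpha\omega$, $\beta\omega$, $\beta\beta$, and $\gamma\beta$ for every tile $\gamma$;
\item $\gamma\omega'$ for every tile $\gamma$ whose right border is not of the form $(h,\mathrm L)$.
\end{itemize}
The relation $U_\sigma$ relates
\begin{itemize}
\item a letter with content $d$ to $(-,d,-)$, to each $(-,(h,d),(h,\mathrm L))$ and, unless $d$ is $\vdash$, to each $((h,\mathrm R),(h,d),-)$;
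\item a letter with content $(h,d)$ to $(-,d',(h',\mathrm R))$ if $(h',d',\mathrm R)\in\Delta_\sigma(h,d)$, and to $((h',\mathrm L),d',-)$ if $(h',d',\mathrm L)\in\Delta_\sigma(h,d)$;
\item both $\omega$ and $\omega'$ to $\omega'$.
\end{itemize}
The \textbf{open game} of $\T$ results from identifying $\omega'$ with $\omega$.
\end{definition}

Plays from $\alpha\omega$ simulate $\T$. A row lists the contents of an initial part of the tape, followed by an end marker, and growing adds a blank cell. In a successor, the cell with the head emits a signal, which its neighbor must take up. No other cell emits one, and none can enter from either end. So the $\sigma$-successors correspond exactly to the applicable transitions in $\Delta_\sigma$. If the head moves onto the end marker, it disappears. Rows without a head are safe, as Tiler may repeat their contents with empty borders.

Hence $\alpha\omega$ is safe in both games if $\T$ survives. In the closed game, Challenger can grow the row only before he first names a $\sigma$. In the open game, he can do so at any time.

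\begin{proposition}\label{prop:machines}
From a machine $\T$, one can compute in polynomial time a row game $\G(\T)$ that has $\alpha\omega$ as a row and satisfies the following.
\begin{enumerate}
\item[(i)] If $\T$ survives, then $\G(\T)$ is safe.
\item[(ii)] Otherwise, for some $m$, Challenger wins from $\alpha\omega$ using rows of length at most $m+2$. Any $m$ such that $\T$ never leaves cells $0,\dots,m$ will do.
\end{enumerate}
\end{proposition}

\begin{proof}
In the closed game, plays from a short row without $\omega$ stay among such rows. Their safety is thus computable in polynomial time, by repeatedly discarding rows that lack a remaining $\sigma$-successor. Let $\G(\T)$ result from deleting the unsafe ones. The letter $\alpha$ is kept, since the head leaves the one-letter row $\alpha$ in the first step. The short rows containing $\omega$ are $\omega$ and $\beta\omega$, which have no head, and $\alpha\omega$. So (i) follows from Lemma~\ref{lem:factors}.

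If $\T$ does not survive, then by K\"onig's lemma, Challenger can win within a bounded number of steps, hence within some cells $0,\dots,m$. In the closed game, he grows the row $m$ times and follows that strategy. The deletions can only hurt Tiler.\qed
\end{proof}

\section{Moving between Row Games and Perspectives: Transformations}\label{sec:moving}

Fix a row game $\G$. We let each atom carry one letter, and lay out rows by linking atoms. Section~\ref{sec:boards} describes this combinatorially, and Section~\ref{sec:coding} codes the description as a symmetric model $\M(\G)$. Section~\ref{sec:reading} shows that every objective perspective for its copies contains a strategy for Tiler.

\subsection{From Row Games to Boards}\label{sec:boards}

\begin{definition}
A \textbf{board} on $N$ is a triple $x=(\rho_x,\tau_x,\lhd_x)$. The map $\rho_x:N\to\Gamma\cup\{\circ\}$ gives each atom a letter or makes it \textbf{idle} $(\circ)$. The map $\tau_x:N\to\mathbb Z_{13}$ gives it a \textbf{tag}. The \textbf{link} relation $\lhd_x$ on $N$ is asymmetric, and $r\lhd_xs$ implies $\rho_x(r)\rho_x(s)\in H$.

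Write $x|X$ for the restriction of $x$ to $X\subseteq N$, and $B_X$ for the set of all boards on $X$.
\end{definition}

Tags matter only through their differences, which tell each atom its part in a change of board.

\begin{definition}\label{def:legal}
For an ordered pair $(x,y)$ of boards on $N$, the \textbf{label} of $r$ is $\lambda(r)=\tau_y(r)-\tau_x(r)$. The atom $r$ is \textbf{bound} if $\lambda(r)=5$ and $r$ is not idle in $x$. The pair is \textbf{legal} if for all distinct $r,s\in N$:
\begin{description}
\item[M1] If $\lambda(r)\in\{1,2,3\}$, then $\lambda(s)\in\{0,4,5\}$. If $\lambda(r)=4$, then $\lambda(s)\in\{1,2,3,5,6\}$.
\item[M2] If $r$ and $s$ are bound and $r\lhd_xs$, then $r\lhd_ys$.
\item[M3] If $\lambda(r)=\sigma\in\{1,2\}$ and $s$ is bound, then $(\rho_x(s),\rho_y(s))\in U_\sigma$.
\item[M4] If $\lambda(r)=3$ and $s$ is bound, then $\rho_y(s)=\rho_x(s)$, and $s\lhd_xr$ implies $s\lhd_yr$.
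\item[M5] If $\lambda(r)\in\{1,2\}$ and $\lambda(s)=4$, then $r$ and $s$ are idle in $y$.
\item[M6] If $\lambda(r)=3$ and $\lambda(s)=4$, then $\rho_x(r)=\omega$, $\rho_y(r)=\beta$, $\rho_y(s)=\omega$ and $r\lhd_ys$.
\end{description}
Boards are \textbf{adjacent}, written $x\sim y$, if both $(x,y)$ and $(y,x)$ are legal.
\end{definition}

Adjacency is symmetric. Boards with equal tags are adjacent, so it is also reflexive. As all conditions concern two atoms, $x\sim y$ iff $x|X\sim y|X$ for every two-element $X\subseteq N$.

Labels $1$, $2$ and $3$ announce Challenger's moves, with $3$ for growing. Label $4$ confirms the announcement. Announcement and confirmation together force label $5$ on every other atom, and the bound atoms must then follow the game. Either one alone leaves a way out, through label $0$ or $6$. So a prescribed change on two atoms can bind the others only if it spends both atoms on announcing and confirming. By M5 and M6, it is then a genuine move of the game. Every other prescribed change can be met by making the remaining atoms idle.

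\begin{definition}
A set $S$ of boards on $N$ is a \textbf{solution} if for every two-element $X\subseteq N$:
\begin{description}
\item[Cover] Every $z\in B_X$ is $x|X$ for some $x\in S$.
\item[Lift] If $x\in S$, $z\in B_X$ and $x|X\sim z$, then there is a $y\in S$ with $x\sim y$ and $y|X=z$.
\end{description}
\end{definition}

\begin{proposition}\label{prop:solution}
If $\G$ is safe, then there is a solution on every $N$.
\end{proposition}

\begin{proof}
Let $S$ be the set of boards whose non-idle atoms, with their links, form a disjoint union of finitely many finite directed paths, each spelling a safe row. As $\G$ is safe, $S$ contains every board with at most two non-idle atoms. This gives Cover.

For Lift, let $x\in S$, $X=\{r,s\}$ and $x|X\sim z$. The pair $(x|X,z)$ fixes the labels of $r$ and $s$. We extend $z$ to a board $y$, choosing the other labels freely through the tags. The conditions for the atoms $r,s$ hold in both directions, since $x|X\sim z$. Up to exchanging $r$ and $s$, there are three cases.

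\emph{Step: $\lambda(r)=\sigma\in\{1,2\}$ and $\lambda(s)=4$.} By M5, $r$ and $s$ are idle in $z$. Remove them from the paths of $x$. By Lemma~\ref{lem:factors}, the remaining pieces spell safe rows. Replace each of these by a safe $\sigma$-successor, keeping the links. Leave the other atoms idle, and give all atoms outside $X$ label $5$. Then $y\in S$ and $(x,y)$ is legal. The labels of $(y,x)$ lie in $\{-1,-2,-4,-5\}$, which is disjoint from $\{1,\dots,5\}$ in $\mathbb Z_{13}$. So $(y,x)$ is vacuously legal.

\emph{Growth: $\lambda(r)=3$ and $\lambda(s)=4$.} By M6, $\rho_x(r)=\omega$, so $r$ ends its path. Remove $s$ from the paths of $x$. The piece containing $r$ spells a safe row $u\omega$, so $u\beta\omega$ is a safe row too. Give $r$ the letter $\beta$ and append $s$ with the letter $\omega$, which agrees with $z$ by M6. Keep all other letters and remaining links, and give all atoms outside $X$ label $5$. Then $y\in S$, the pair $(x,y)$ is legal, and $(y,x)$ is again vacuously legal.

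\emph{All other labels.} Make all atoms outside $X$ idle and unlinked, so that $y\in S$. Give them the common label
\[
\mu=\begin{cases}
0&\text{if $\lambda(r)$ or $\lambda(s)$ is in }\{1,2,3\},\\
6&\text{if $\lambda(r)$ or $\lambda(s)$ is }4,\\
-5&\text{otherwise.}
\end{cases}
\]
The first two alternatives exclude each other, as we are not in an earlier case.

M2--M6 apply only to two atoms each of which is bound or has a label in $\{1,\dots,4\}$. No atom outside $X$ is of this kind, in either direction. In $(x,y)$, its label is $0$, $6$ or $-5$. In $(y,x)$, its label is $0$, $-6$ or $5$, and it is not bound because it is idle in $y$.

M1 holds for $(x,y)$ by the choice of $\mu$. Consider $(y,x)$. If $\mu=-5$, the atoms outside $X$ have label $5$, which M1 allows beside any label. If $\mu\in\{0,6\}$, then M1 for $(x|X,z)$ puts $\lambda(r)$ and $\lambda(s)$ in $\{0,\dots,6\}$. So no label of $(y,x)$ is in $\{1,\dots,4\}$, and M1 is vacuous.\qed
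\end{proof}

\subsection{From Boards to Kripke Lattice Models}\label{sec:coding}

We next express boards using only the truth values of their own atoms. Fix an odd $k\geq3+13(|\Gamma|+1)$, as small as possible, and number the elements of $(\Gamma\cup\{\circ\})\times\mathbb Z_{13}$ by distinct integers in $\{4,\dots,k\}$.

\begin{definition}
The set $F(x)$ of \textbf{codes} of a board $x$ on $N$ consists of
\begin{itemize}
\item the map sending each $r\in N$ to the number of $(\rho_x(r),\tau_x(r))$;
\item every $f:N\to\{1,2,3\}$ that takes each of the values $2$ and $3$ at most once, and for which $f(r)=2$ and $f(s)=3$ together imply $r\lhd_xs$.
\end{itemize}
\end{definition}

Codes of the second kind can be extended by the value $1$. Hence
\begin{equation}\label{eq:codes}
F(x|X)=\{f|X:f\in F(x)\}.
\end{equation}

\begin{definition}
For a non-empty set $S$ of boards on $N$, the model $\K(S)$ for $N$ has two kinds of worlds. The \textbf{ports} are the pairs $(x,y)\in S^2$ with $x\sim y$. The \textbf{tail worlds} are the triples $(x,f,i)$ with $x\in S$, $f\in F(x)$ and $0\leq i\leq k$.
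\begin{itemize}
\item For each $x\in S$, the ports $(x,y)$ and the worlds $(x,f,0)$ form an $a$-cell $C_x$. The other $a$-cells are $\{(x,f,i),(x,f,i+1)\}$ for odd $i<k$, and $\{(x,f,k)\}$.
\item The $b$-cells are $\{(x,y),(y,x)\}$ for ports $(x,y)$, and $\{(x,f,i),(x,f,i+1)\}$ for even $i<k$.
\item An atom $r$ is true exactly at the ports and at the worlds $(x,f,f(r))$.
\item Both agents are everywhere aware of all atoms in $N$.
\end{itemize}
Let $\M(\G)=\K(B_{\{p,q\}})$.
\end{definition}

Thus each board is an $a$-cell, and $b$ connects adjacent boards. From each board hangs one path per code $f$, on which $r$ is true at distance $f(r)$. The model $\M(\G)$ is finite, symmetric and computable from $\G$ in polynomial time. Its copy for a pair $X$ is $\K(B_X)$.

\begin{proposition}\label{prop:complete}
If $\G$ is safe, then $\M(\G)^N$ has an objective perspective for every $N$.
\end{proposition}

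\begin{proof}
Let $S$ be a solution on $N$, by Proposition~\ref{prop:solution}, and let $X\subseteq N$ have two elements. Map $\K(S)$ to $\K(B_X)$ by
\[
(x,y)\mapsto(x|X,y|X),\qquad(x,f,i)\mapsto(x|X,f|X,i).
\]
This preserves the truth values of the atoms in $X$. It maps each $c$-cell onto a $c$-cell: for $C_x$ by Lift and (\ref{eq:codes}), and for the other cells by definition. It is surjective by Cover, Lift and (\ref{eq:codes}). As the agents are fully aware in both models, induction on formulas shows that it preserves $\thy_X$. Hence $P_X(\K(S))=P_X(\K(B_X))$.\qed
\end{proof}

\subsection{From Kripke Lattice Models to Row Games}\label{sec:reading}

An objective perspective need not have the form $\K(S)$, so we recover boards from it through formulas. For an atom $r$, define
\begin{align*}
\port(r)&:=K_br,\\
\near_0(r)&:=r\wedge\neg\port(r),\\
\near_{i+1}(r)&:=L_b\near_i(r)\vee\bigl(K_a\neg\port(r)\wedge L_a\near_i(r)\bigr),\\
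\dist_{i+1}(r)&:=\near_{i+1}(r)\wedge\neg\near_i(r).
\end{align*}
Consider these in a model $\K(S)$. The formula $\port(r)$ holds exactly at the ports, as any other $b$-cell has two worlds, with $r$ true in at most one. The formula $K_a\neg\port(r)$ fails exactly on the cells $C_x$, as $(x,x)\in C_x$. By induction, $\near_i(r)$ fails at all ports and holds at $(x,f,j)$ iff $|j-f(r)|\leq i$. So $\dist_i(r)$ holds at $(x,f,0)$ iff $f(r)=i$. At a port $(x,y)$, for distinct $r,s$ and $i\geq4$, it follows that
\begin{equation}\label{eq:read}
\begin{aligned}
L_a\dist_i(r)\text{ holds}\quad&\text{iff}\quad(\rho_x(r),\tau_x(r))\text{ has number }i,\\
L_a(\dist_2(r)\wedge\dist_3(s))\text{ holds}\quad&\text{iff}\quad r\lhd_xs.
\end{aligned}
\end{equation}

Now let $\K$ be any objective perspective for $\M(\G)^N$. For each pair $X$, every world of $\K$ has the same theory over $X$ as some world of $\K(B_X)$. In particular, both agents are everywhere aware of all atoms, and the truth value of $\port(r)$ does not depend on $r$. Call the worlds where it holds the \emph{ports} of $\K$. For a port $w$, use the formulas in (\ref{eq:read}) to define letters, tags and links on $N$, and call the result $x(w)$. If $w$ has the same theory over $X$ as the port $(z,z')$ of $\K(B_X)$, then $x(w)|X=z$. So $x(w)$ is well-defined and is a board.

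For a port $w$, write $w\leadsto w'$ if $wR_avR_bw'$ for some port $v$. Then $w'$ is a port, since $K_br$ is constant on $b$-cells. For any $r$, the formula
\[
\Diamond\varphi:=L_a(\port(r)\wedge L_b\varphi)
\]
holds at $w$ iff $\varphi$ holds at some $w'$ with $w\leadsto w'$.

\begin{lemma}\label{lem:ports}
Let $w$ be a port of $\K$, let $X\subseteq N$ have two elements, and let $z\in B_X$. Then $x(w)|X\sim z$ iff $x(w')|X=z$ for some $w'$ with $w\leadsto w'$. In particular, $w\leadsto w'$ implies $x(w)\sim x(w')$.
\end{lemma}

\begin{proof}
Let $\delta_z$ be the conjunction of formulas from (\ref{eq:read}), and their negations, that describes $z$. Form $\Diamond\delta_z$ with $r\in X$. In $\K(B_X)$, the relation $\leadsto$ leads from a port $(z_0,z_1)$ to exactly the ports $(z_0,z_2)$ and $(z_2,z_0)$ with $z_0\sim z_2$. As adjacency is reflexive, $\Diamond\delta_z$ holds at $(z_0,z_1)$ iff $z_0\sim z$. The world $w$ has the same theory over $X$ as such a port, with $z_0=x(w)|X$. This proves the equivalence. The last claim follows as adjacency is determined by pairs of atoms.\qed
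\end{proof}

A port $w$ \emph{displays} a word $u_1\dots u_j$ on distinct atoms $r_1,\dots,r_j$ if, in $x(w)$, each $r_i$ has letter $u_i$, and $r_i\lhd r_{i+1}$ for all $i<j$. By the definition of boards, a displayed word is a row.

\begin{proposition}\label{prop:sound}
Let $\K$ be an objective perspective for $\M(\G)^N$.
\begin{enumerate}
\item[(i)] For every row of length two and all distinct $r_1,r_2\in N$, every world has a finite path along $R_a\cup R_b$ to a port displaying that row on $r_1,r_2$.
\end{enumerate}
Let the port $w$ display $u$ on $r_1,\dots,r_j$.
\begin{enumerate}
\item[(ii)] If $|N|\geq j+2$ and $\sigma\in\{1,2\}$, then some $w'$ with $w\leadsto w'$ displays a $\sigma$-successor of $u$ on $r_1,\dots,r_j$.
\item[(iii)] If $u=u'\omega$ and $s\in N$ is a further atom, then some $w'$ with $w\leadsto w'$ displays $u'\beta\omega$ on $r_1,\dots,r_j,s$.
\end{enumerate}
\end{proposition}

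\begin{proof}
(i) Let $X=\{r_1,r_2\}$. Every world of $\K(B_X)$ satisfies some formula $L_{c_1}\cdots L_{c_i}\port(r_1)$, so every world of $\K$ has a path to a port $v$. Let $z\in B_X$ spell the given row, with $r_1\lhd_zr_2$ and with the tags of $x(v)$. Then $x(v)|X\sim z$, and Lemma~\ref{lem:ports} applies.

(ii) Choose distinct $r,s$ outside $\{r_1,\dots,r_j\}$. Let $z$ be the board on $X=\{r,s\}$ in which both are idle, with the tags of $x(w)$ raised by $\sigma$ at $r$ and by $4$ at $s$. Then $(x(w)|X,z)$ is legal, and the reverse pair is vacuously so. Lemma~\ref{lem:ports} gives $w\leadsto w'$ with $x(w')|X=z$ and $x(w)\sim x(w')$. By M1, every atom outside $X$ has a label in $\{0,4,5\}\cap\{1,2,3,5,6\}=\{5\}$. So all $r_i$ are bound, and the claim follows from M2 and M3.

(iii) Let $z$ be the board on $X=\{r_j,s\}$ with letters $\beta,\omega$, with $r_j\lhd_zs$, and with tags raised by $3$ and $4$, respectively. As in (ii), $x(w)|X\sim z$, and we obtain $w'$ such that $r_1,\dots,r_{j-1}$ are bound. By M2 and M4, they keep their letters and the links along the row, including the link to $r_j$.\qed
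\end{proof}

\section{The Complexity of Objective Perspectives}\label{sec:results}

The transformations combine as follows. Write $\M(\T)$ for $\M(\G(\T))$.

\begin{lemma}\label{lem:main}
If $\T$ survives, then $\M(\T)^N$ has an objective perspective for every $N$. Otherwise, it has none for $|N|\geq m+4$, with $m$ as in Proposition~\ref{prop:machines}.
\end{lemma}

\begin{proof}
The first claim follows from Propositions~\ref{prop:machines} and~\ref{prop:complete}. For the second, suppose there is an objective perspective with $|N|\geq m+4$. By Proposition~\ref{prop:sound}, some port displays $\alpha\omega$, and Tiler can keep the current row displayed at some port for as long as its length is at most $m+2$. She then never loses, contradicting Proposition~\ref{prop:machines}(ii).\qed
\end{proof}

\subsection{Infinitely Many Atoms}

In this subsection, $N=\{r_1,r_2,\dots\}$ is infinite.

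\begin{theorem}\label{thm:pi}
The set of finite symmetric two-agent models $\M$ for $\{p,q\}$ such that $\M^N$ has an objective perspective is $\Pi^0_1$-complete.
\end{theorem}

\begin{proof}
Its complement is recursively enumerable by Propositions~\ref{prop:upper} and~\ref{prop:compact}. A deterministic machine with $\Delta_1=\Delta_2$ survives iff it does not halt on the empty tape. By Lemma~\ref{lem:main}, the map $\T\mapsto\M(\T)$ is thus a many-one reduction from non-halting.\qed
\end{proof}

\begin{corollary}
There is no computable function $g$ such that, for all finite symmetric two-agent $\M$, an objective perspective for the uniform family on $g(\M)\geq2$ atoms guarantees one for $\M^N$.
\end{corollary}

\begin{proof}
With Propositions~\ref{prop:upper} and~\ref{prop:compact}, such a $g$ would decide the set in Theorem~\ref{thm:pi}.\qed
\end{proof}

Even an objective perspective that exists may be impossible to compute.

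\begin{theorem}\label{thm:nonrec}
There is a finite symmetric two-agent model $\M$ for $\{p,q\}$ such that $\M^N$ has an objective perspective, but $\thy_N(w)$ is undecidable for every world $w$ of every objective perspective for $\M^N$.
\end{theorem}

\begin{proof}
There is a decidable infinite tree of binary strings with no computable infinite path \cite{Kleene}. Let $\T$, with $\Delta_1=\Delta_2$, repeatedly guess a bit, append it to the string guessed so far, and test whether the result is in the tree, getting stuck if it is not. Then $\T$ survives, but has no computable infinite run.

Let $\G$ result from the open game of $\T$ by deleting all unsafe letters and pairs. This is a finite change, and it need not be effective. By Lemma~\ref{lem:factors}, $\G$ is safe and has $\alpha\omega$ as a row. Put $\M=\M(\G)$. By Proposition~\ref{prop:complete}, $\M^N$ has an objective perspective.

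Let $w$ be a world of any objective perspective. For a row $u$ of length $j$, let $D(u)$ be the formula, built from (\ref{eq:read}), that holds at exactly the ports displaying $u$ on $r_1,\dots,r_j$. By Proposition~\ref{prop:sound}(i), there is a fixed sequence $\bar L$ of operators $L_a,L_b$ with $w\Vdash\bar LD(\alpha\omega)$.

Let Challenger alternate between growing the row and naming $1$, starting with growth. Call a finite play $u^0=\alpha\omega,u^1,\dots,u^i$ against this strategy \emph{attested} if
\[
\bar L\bigl(D(u^0)\wedge\Diamond(D(u^1)\wedge\cdots\wedge\Diamond D(u^i)\cdots)\bigr)\in\thy_N(w).
\]
The play $u^0$ is attested. By Proposition~\ref{prop:sound}(ii) and (iii), applied to the last port of a witnessing path, every attested play has an attested extension by one round. If $\thy_N(w)$ were decidable, always choosing the first such extension would give a computable infinite play. It is also a play of the open game. The row grows before each step, so the head never reaches the end marker. The play thus describes a computable infinite run of $\T$, a contradiction.\qed
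\end{proof}

\subsection{Finitely Many Atoms}

\begin{theorem}\label{thm:exp}
Deciding whether a finite family of finite two-agent models has an objective perspective is EXPTIME-complete. It is EXPTIME-hard already for uniform families.
\end{theorem}

\begin{proof}
Membership is Proposition~\ref{prop:upper}. Every language in EXPTIME is decided by an alternating machine with polynomial space, binary branching and only finite runs \cite{CKS}. Given an input, let $\T$ write it on the tape and then simulate this machine. Universal choices are made by $\sigma$, and existential ones by the choice of transition. Accepting configurations lead to a loop, and rejecting ones have no transitions. Then $\T$ survives iff the input is accepted, and it stays within cells $0,\dots,m$ for a polynomially bounded $m$.

For $|N|=m+4$, the family $\M(\T)^N$ is computable in polynomial time. By Lemma~\ref{lem:main}, it has an objective perspective iff the input is accepted.\qed
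\end{proof}

As $\mathrm P\neq\mathrm{EXPTIME}$, the theorem excludes a polynomial-time test without any complexity assumption. The exponential number of worlds in Lemma~\ref{lem:profiles} is unavoidable as well.

\begin{proposition}\label{prop:size}
There is a finite symmetric two-agent model $\M$ such that, for every finite $N$ with $n\geq4$ atoms, $\M^N$ has an objective perspective, and each one has at least $2^{n-4}$ worlds.
\end{proposition}

\begin{proof}
Let $\T$ be a deterministic machine that counts upwards in binary forever, with the least significant bit in cell $1$, moving right only as far as the carry travels. It survives, so $\M=\M(\T)$ has the required objective perspectives. In any of them, use Proposition~\ref{prop:sound} to grow $\alpha\omega$ to length $n-2$ and then take steps. The row has $n-4$ cells for bits, so the counter takes $2^{n-4}$ values before the head reaches the end marker. The corresponding rows are displayed on the same atoms, hence at distinct ports.\qed
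\end{proof}

\begin{remark}
The agents in $\M(\G)$ are aware of both its atoms, and so are fully aware in every objective perspective. The lower bounds thus stem from the lattice of vocabularies alone. They also hold if perspectives are defined with the language $\Lang^{KA}$ of \cite{BR}, where $K_c$ is implicit knowledge and awareness has its own operator. There, one may even make all awareness sets in $\K(S)$ empty: the map in Proposition~\ref{prop:complete} still preserves theories, and Section~\ref{sec:reading} uses $K_c$ only as an ordinary box.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that the top of a two-agent Kripke lattice cannot in general be recovered from its small vocabularies. This limits the proposal of \cite{BR} to prune and contract these models. A model class that allows arbitrary sub-orders, and is defined by simple local conditions, cannot coincide with the class of pruned and contracted Kripke lattices. For finitely many atoms, that class has no polynomial-time test. For infinitely many, it has no test at all, even on uniform families. By Remark~\ref{rem:optimal}, the latter result fails with one agent, and with one atom per perspective.

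Three questions remain open. The first is whether Theorem~\ref{thm:pi} still holds for $\Lang$ if each agent must be aware of only finitely many atoms at each world of the objective perspective. The second concerns size. For a fixed $\M$ and $n$ atoms, Lemma~\ref{lem:profiles} gives objective perspectives with $2^{O(n^2)}$ worlds when any exist, while Proposition~\ref{prop:size} forces only $2^{\Omega(n)}$. The third is which shapes of $\X$ make the finite problem tractable. Our reduction uses every pair of atoms, and we do not know the complexity when the pairs form a single cycle.

\end{document}
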